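# A Short Proof of the Optimal Consensus Rate for Second-Order Multi-Agent Systems with One-Tap Memory

Claude

*Autonomous unpublished manuscript*

**Abstract—** This paper gives an elementary proof of the theorem of Dai, Yi and Chai on the optimal consensus convergence rate of second-order multi-agent systems (MASs) with one-tap memory. The lower bound follows by splitting off one real root of a cubic and averaging one inequality over two points. The bound is shown to be attained by locating a real root and using the product of the roots. No stability criterion, discriminant or system of nonlinear equations is needed. The equality case also shows that the optimal control parameters are unique. An example illustrates the argument.

**Index Terms—** Multi-agent systems, second-order consensus, memory, convergence rate, root location.

## I. Introduction

Consensus protocols allow a network of agents to agree on a common state through local exchanges [1]. Their speed is limited by the spectrum of the graph Laplacian, and finding the fastest protocol in a given class is a basic design problem [2].

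For first-order MASs, the benefit of memory is well understood. Oreshkin et al. [3] optimized an averaging scheme with short node memory and quantified its acceleration. Sarlette [4] showed that one memory slot is optimal when only bounds on the spectrum are known. Yi et al. [5] obtained explicit optimal parameters, and related the worst-case rate to a gain margin problem.

For second-order MASs without memory, each mode has a quadratic characteristic polynomial. You and Xie [6] and Eichler and Werner [7] found the optimal rate by studying the closed-loop eigenvalues. Dai et al. [8] recovered it by adding three Routh–Hurwitz inequalities. In the related setting of online optimization, Van Scoy and Bianchin [9] derived a lower bound for minimal-order algorithms from Vieta's formulas at the two extreme eigenvalues.

One tap of velocity memory makes the polynomial cubic. Dai, Yi and Chai [10, Theorem 2] determined the optimal rate and parameters in this case, and theirs is the only earlier proof that we know of. It uses the Jury criterion to obtain six families of inequalities, and four sign estimates to reduce them to the extreme eigenvalues. It then eliminates two parameters, imposes a discriminant condition for the third, and solves four polynomial equations.

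In this paper, we prove the same theorem directly from the roots. The contributions are as follows.

(i) Optimality over all real parameters is proved by averaging one inequality over two points. This extends the memoryless argument of [8] to the cubic.

(ii) Attainment is proved for all modes at once, from one sign change and the product of the roots.

(iii) Uniqueness of the optimal parameters, which is not stated in [10], is read off from the equality case.

Section II formulates the problem. Section III computes the characteristic polynomial. Section IV proves the theorem. Section V works out an example, and Section VI concludes.

## II. Preliminaries and Problem Formulation

This section fixes the notation and recalls the model of [10].

### A. Preliminaries

Let $\mathcal G$ be a connected undirected network of $N\ge2$ agents, with weights $a_{ij}=a_{ji}\ge0$. Its Laplacian is defined by $(\mathcal L\boldsymbol x)_i=\sum_j a_{ij}(x_i-x_j)$. It has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$ and orthonormal eigenvectors $\boldsymbol w_1=\boldsymbol 1/\sqrt N,\boldsymbol w_2,\dots,\boldsymbol w_N$.

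### B. Problem Formulation

With sampling period $\tau>0$, the position and velocity of agent $i$ obey

$$
x_i(k+1)=x_i(k)+\tau v_i(k),\qquad v_i(k+1)=v_i(k)+\tau u_i(k). \tag{1}
$$

The protocol with one-tap memory is

$$
\begin{aligned}
u_i(k)={}&\varepsilon_1\sum_j a_{ij}\big(x_j(k)-x_i(k)\big)+\varepsilon_2\sum_j a_{ij}\big(v_j(k)-v_i(k)\big)\\
&+\theta_0\big(v_i(k)-v_i(k-1)\big),
\end{aligned} \tag{2}
$$

where $v_i(-1)=v_i(0)$ and $\varepsilon_1,\varepsilon_2,\theta_0$ are arbitrary real parameters.

**Definition 1.** Let $\bar x$ and $\bar v$ be the averages of the initial positions and velocities. The MAS reaches consensus if $x_i(k)-\bar x-k\tau\bar v\to0$ and $v_i(k)\to\bar v$ for every agent and every initial state.

The problem is to choose the parameters that make this convergence fastest.

## III. Consensus Analysis

In this section, the system is decoupled and the characteristic polynomial of each mode is computed. The reduction is the standard one, also used in [10].

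Put $\boldsymbol y_i(k)=[\boldsymbol w_i^T\boldsymbol x(k),\ \boldsymbol w_i^T\boldsymbol v(k),\ \boldsymbol w_i^T\boldsymbol v(k-1)]^T$ and $c=\tau\theta_0$. Then (1) and (2) give $\boldsymbol y_i(k+1)=\Phi(\lambda_i)\boldsymbol y_i(k)$, where

$$
\Phi(\lambda)=\begin{bmatrix}1&\tau&0\\-\tau\varepsilon_1\lambda&1-\tau\varepsilon_2\lambda+c&-c\\0&1&0\end{bmatrix}.
$$

The first mode carries the common position $\bar x+k\tau\bar v$ and velocity $\bar v$, and the other modes carry the error. As in [10], the convergence rate is defined by

$$
r_1=\max_{2\le i\le N}\rho(\Phi(\lambda_i)), \tag{3}
$$

where $\rho$ is the spectral radius. The error is $O(\gamma^k)$ for every $\gamma>r_1$, so $r_1<1$ guarantees consensus.

**Lemma 1.** The polynomial $d(z,\lambda)=\det(zI-\Phi(\lambda))$ equals

$$
z^3+(\tau\varepsilon_2\lambda-c-2)z^2+(\tau^2\varepsilon_1\lambda-\tau\varepsilon_2\lambda+1+2c)z-c. \tag{4}
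$$

The product of its roots is $c$, and

$$
d(z,\lambda)=t\,(z-1)^2(z-c)+(1-t)\,d(z,\lambda_N),\qquad t=1-\frac{\lambda}{\lambda_N}. \tag{5}
$$

*Proof.* Expansion along the first row gives

$$
d(z,\lambda)=(z-1)^2(z-c)+\lambda z\big[\tau\varepsilon_2(z-1)+\tau^2\varepsilon_1\big],
$$

which is (4). Its constant term gives the product of the roots. The two sides of (5) are affine in $\lambda$ and agree at $\lambda=0$ and $\lambda=\lambda_N$. ∎

## IV. Accelerated Consensus

In this section, the optimal rate and parameters are established, and the proof is compared with earlier arguments. Apart from uniqueness, the following statement is [10, Theorem 2].

**Theorem 1.** For the MAS (1)–(2) on a connected network $\mathcal G$, the minimum of $r_1$ over $(\varepsilon_1,\varepsilon_2,\theta_0)\in\mathbb R^3$ is

$$
r_1^*=\sqrt{1-\frac{2}{\sqrt{2\lambda_N/\lambda_2-1}+1}}. \tag{6}
$$

It is attained if and only if

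$$
\varepsilon_1=\frac{1-(r_1^*)^4}{\tau^2\lambda_N},\qquad
\varepsilon_2=\frac{(r_1^*)^4+(r_1^*)^2+2}{\tau\lambda_N},\qquad
\theta_0=\frac{(r_1^*)^4}{\tau}. \tag{7}
$$

*Proof.* Let $r$ denote the right side of (6), and put $s=r^2$ and $q=1-\lambda_2/\lambda_N$. With $\sigma=\sqrt{2\lambda_N/\lambda_2-1}$ we have $s=(\sigma-1)/(\sigma+1)$, so

$$
\frac{2s}{1+s^2}=\frac{\sigma^2-1}{\sigma^2+1}=q. \tag{8}
$$

Comparing the coefficients of $1$, $z^2$ and $z$ in (4), in that order, shows that (7) is equivalent to

$$
d(z,\lambda_N)=(z^2-s)(z+s). \tag{9}
$$

If $\lambda_2=\lambda_N$, then $s=0$ and (9) says exactly that $r_1=0$, which proves the theorem in this case. From now on $\lambda_2<\lambda_N$, so $0<q<1$ and $0<s<r<1$.

*Step 1: The parameters (7) give $r_1\le r$.* Let $\lambda\in[\lambda_2,\lambda_N]$. By (5) and (9),

$$
d(z,\lambda)=t(z-1)^2(z-s^2)+(1-t)(z^2-s)(z+s),\qquad 0\le t\le q.
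$$

This is positive for $z>r$ and negative for $z<-r$, so every real root lies in $[-r,r]$. By (8),

$$
d(s,\lambda)=s(1-s)\big[t(1+s^2)-2s\big]\le0,
$$

so some real root is at least $s$. The three roots have product $s^2$. Hence a nonreal conjugate pair has squared modulus at most $s^2/s=r^2$.

*Step 2: Any parameters with $r_1\le r$ have $r_1=r$.* A real cubic has a real root, so we can write

$$
d(z,\lambda_2)=(z-\alpha)(z^2+\beta z+\mu)
$$

with real $\alpha,\beta,\mu$. Here $|\alpha|\le r$ and $c=\alpha\mu$. Since $\mu$ is a product of two roots, $\mu\le r_1^2\le s<1$.

Let $z\in\{r,-r\}$, and put $b=1-\alpha/z\ge0$, so that $1-c/z=\mu b+1-\mu$. The monic cubic $d(\cdot,\lambda_N)$ has no real root outside $[-r,r]$, so $d(z,\lambda_N)/z\ge0$. Dividing (5) at $\lambda=\lambda_2$ by $z$ therefore gives

$$
b\,(z^2+\beta z+\mu)\ge q(1-z)^2(\mu b+1-\mu). \tag{10}
$$

This inequality fails if $b=0$, so $b>0$. Divide it by $b$ and use

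$$
\frac{(1-z)^2}{b}\ge2(1-z)-b=1-2z+\frac{\alpha}{z}, \tag{11}
$$

which is a rearrangement of $(1-z-b)^2\ge0$. The result is

$$
z^2+\beta z+\mu\ge q\mu(1-z)^2+q(1-\mu)\Big(1-2z+\frac{\alpha}{z}\Big).
$$

Average this over $z=r$ and $z=-r$. The odd powers of $z$ cancel, taking $\alpha$ and $\beta$ with them, and leave

$$
s+\mu\ge q(1+s\mu). \tag{12}
$$

By (8), inequality (12) is the same as $(1-s^2)(\mu-s)\ge0$. Thus $s\le\mu\le r_1^2\le s$, and $r_1=r$. Steps 1 and 2 show that the minimum is (6) and that (7) attains it.

*Step 3: Uniqueness.* For any optimal parameters, Step 2 gives $\mu=s$, so (12) is an equality. Hence (10) and (11) are equalities at both points $z=\pm r$. Equality in (10) gives $d(\pm r,\lambda_N)=0$. Equality in (11) gives $b=1-z$, so $\alpha=s$ and $c=s^2$. The third root of $d(\cdot,\lambda_N)$ is then $-s$. This is (9), and (7) follows. ∎

**Remark 1.** The derivation of (12) is valid for any $r\in(0,1)$ with $r_1\le r$, where $s=r^2$. Since $|\mu|\le s$, it yields

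$$
1-\frac{\lambda_2}{\lambda_N}\le\frac{s+\mu}{1+s\mu}\le\frac{2s}{1+s^2}.
$$

Solving for $s$ gives (6), and the equality case gives (7). The argument therefore also finds the formulas when they are not known in advance.

**Remark 2.** The closest precedent for Step 2 is the memoryless proof in [8, Corollary 1]. It combines the signs at $\pm r$ for $\lambda_N$ with the bound on the product of the two roots for $\lambda_2$, and corresponds to $\alpha=0$ above. Products of roots and the placement of roots at $\pm r$ are also used in [9], and the two sign conditions are among the Jury constraints of [10]. With memory, the product of all the roots is independent of $\lambda$, so we bound the product of two of them. The remaining root is removed by (11), the familiar tangent-line step in a proof of the Cauchy–Schwarz inequality.

**Remark 3.** If $\lambda_2<\lambda_N$, the unique optimal parameters have $\theta_0>0$. Every memoryless protocol, that is, every choice with $\theta_0=0$, is therefore strictly slower. This recovers the comparison in [10, Remark 2] without computing the memoryless rate.

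## V. Numerical Example

This section illustrates the proof on a network that can be checked by hand.

Take two unweighted triangles sharing one vertex. The Laplacian eigenvalues are $0,1,3,3,5$, so $q=4/5$, $s=1/2$ and $r_1^*=1/\sqrt2\approx0.707$. For $\tau=0.1$, formula (7) gives $\varepsilon_1=15$, $\varepsilon_2=5.5$ and $\theta_0=2.5$. Table I lists the modes.

**Table I.** Characteristic polynomials under the optimal parameters

| $\lambda$ | $d(z,\lambda)$ | Moduli of the roots |
|---|---|---|
| $1$ | $(z-0.5)(z^2-1.2z+0.5)$ | $0.500,\ 0.707,\ 0.707$ |
| $3$ | $z^3-0.6z^2+0.3z-0.25$ | $0.690,\ 0.602,\ 0.602$ |
| $5$ | $(z^2-0.5)(z+0.5)$ | $0.707,\ 0.707,\ 0.500$ |

Each mode has a real root in $[s,r]$, as Step 1 predicts. The first and last rows display the equality conditions of Step 3. For comparison, the best memoryless rate is $\sqrt{(\lambda_N-\lambda_2)/(\lambda_N+\lambda_2)}\approx0.816$ [6]–[8].

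## VI. Conclusion

The optimal convergence rate and control parameters of [10] have been obtained without a stability criterion. A two-point average has given the lower bound, and a sign change together with the product of the roots has shown that it is attained. The optimal parameters have also been proved unique for every connected undirected network.
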